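# The Sharp Bracketing Condition for the Uniform Central Limit Theorem in Randomized Orthogonal Array Sampling Designs of Index One

Claude

*Autonomous unpublished manuscript*

**Abstract :** Let $\mathcal F$ be a class of square integrable functions on $[0,1]^d$ whose integrals are all estimated from one randomized orthogonal array, or one orthogonal array-based Latin hypercube. The array has $q$ levels, index one and strength $t$, where $d>t\ge2$ are fixed and $q\to\infty$.

We prove that the central limit theorem holds uniformly over $\mathcal F$ if its $L^2$ bracketing entropy is $o(\varepsilon^{-2/t})$, and that no weaker bound on this entropy suffices for all such arrays. Thus Ossiander's theorem for independent samples does not extend to these designs. For linear arrays, the class of minima of $t+1$ univariate functions from the $\alpha$-Hölder unit ball satisfies the uniform central limit theorem exactly when $\alpha>t/2$, whereas $\alpha>1/2$ suffices for independent samples. The proof rests on a maximal inequality in which a supremum replaces the usual entropy integral.

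**Keywords :** Computer experiment, orthogonal array sampling designs, Donsker class, bracketing entropy, maximal inequality.

**2020 Mathematics Subject Classification :** 60F17, 60E15, 62K15, 65C05.

## 1 Introduction and Main Result

Let $X$ be uniformly distributed on $[0,1]^d$. In a computer experiment with design points $X_1,\dots,X_n$, the mean $\mu(f)=Ef(X)$ is estimated by
$$\hat\mu(f)=\frac1n\sum_{i=1}^nf(X_i).$$
One design often has to serve many integrands. To estimate the distribution function of an output $g$, we use all the indicators $\mathbb I(g\le y)$. To optimize a device, we minimize $\hat\mu(f)$ over a class of cost functions, so the integrand finally chosen depends on the design. Such problems require the behavior of
$$\sqrt n\,\big(\hat\mu(f)-\mu(f)\big)\tag{1.1}$$
simultaneously for all $f$ in a class $\mathcal F$. We study this question for orthogonal array sampling.

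Fix integers $d>t\ge2$. For $q\ge2$, put $[q]=\{0,\dots,q-1\}$ and $n=q^t$. An $n\times d$ matrix $A=(a_{ij})$ over $[q]$ belongs to $OA(q^t,d,q,t)$ if any $t$ of its columns contain every $t$-tuple exactly once. It is then said to have strength $t$ and index one. We call $R_{j,l}=\{i:a_{ij}=l\}$ a *slice* in direction $j$. Take, all independently,

(a) uniform random permutations $\pi_1,\dots,\pi_d$ of $[q]$,

(b) uniform random variables $V_{ij}$ on $[0,1)$, and

(c) for every slice $R_{j,l}$, a uniform random bijection $i\mapsto\tau_j(i)$ from $R_{j,l}$ onto $[q^{t-1}]$.

The point $X_i$ has coordinates
$$X_{ij}=\frac{\pi_j(a_{ij})+U_{ij}}q .$$
The choice $U_{ij}=V_{ij}$ gives the randomized orthogonal array of Owen (1992). The choice $U_{ij}=(\tau_j(i)+V_{ij})/q^{t-1}$ gives the orthogonal array-based Latin hypercube of Tang (1993). A *design* will mean either of these, and a *sequence of designs* consists of one design for each $q$ in an infinite set. Each $X_i$ is uniform on the cube. We denote (1.1) by $W_q(f)$.

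For $d=3$ and $t=2$, Loh (1996) gave a rate of normal approximation, and Laipaporn and Neammanee (2006) proved a non-uniform concentration inequality. Loh (2008) proved asymptotic normality for $t=2$, any $d$ and smooth $f$. General strength was reached by He and Qian (2014), whose Theorems 3.5 and 4.4 include the following. Let $f_{\rm rem}$ be the component of $f\in L^2$ orthogonal to all functions of at most $t$ coordinates.

**Theorem 1.1** *(He and Qian) If $f$ is continuous on $[0,1]^d$, then along every sequence of designs $W_q(f)$ converges in law to $N(0,\|f_{\rm rem}\|_2^2)$.*

These results concern finitely many integrands. We say that $\mathcal F\subset L^2$ is *Donsker* for a sequence of designs if $W_q$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process $W$ with $EW(f)W(g)=\mu(f_{\rm rem}g_{\rm rem})$. Weak convergence and outer expectation $E^*$ are as in [14].

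An $\varepsilon$-bracket is a set $\{f:\ell\le f\le u\}$, where $\ell,u\in L^2$ and $\|u-\ell\|_2\le\varepsilon$. Let $H_{\mathcal F}(\varepsilon)$ be the logarithm of the least number of $\varepsilon$-brackets that cover $\mathcal F$. For independent samples, Ossiander (1987) proved the uniform central limit theorem under the condition $\int_0^1H_{\mathcal F}(\varepsilon)^{1/2}d\varepsilon<\infty$. This allows entropy $\varepsilon^{-\beta}$ for every $\beta<2$. Since $\|f_{\rm rem}\|_2^2\le\operatorname{Var}f(X)$, one might expect orthogonal arrays to do at least as well. Our main result shows that they do not, and identifies the correct condition.

**Theorem 1.2** *(A uniform central limit theorem) Let $H:(0,\infty)\to[0,\infty)$ be non-increasing. The following are equivalent.*

(i) *Every class $\mathcal F$ with $H_{\mathcal F}\le H$ is Donsker for every sequence of designs.*

(ii) *$\varepsilon^{2/t}H(\varepsilon)\to0$ as $\varepsilon\to0$.*

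For example, the class $\{\mathbb I(g\le y):y\in\mathbb R\}$ has entropy $O(\log(1/\varepsilon))$ for every measurable $g$. The empirical distribution function of any output therefore satisfies a functional central limit theorem.

The sufficiency of (ii) comes from the proof of the following inequality. Throughout, $C$ denotes a constant depending only on $d$ and $t$.

**Theorem 1.3** *(A maximal inequality) Let $\eta>0$. Assume that $\|f\|_2\le\eta$ for all $f\in\mathcal F$, and that $H_{\mathcal F}(\varepsilon)\le(\eta/\varepsilon)^{2/t}$ for $\eta/\sqrt n\le\varepsilon\le\eta$. Then, for every design,*
$$E^*\sup_{f\in\mathcal F}|W_q(f)|\le C\eta .$$

The threshold is attained by standard arrays and simple classes. Call $A$ *additive* if the levels of each of its first $t+1$ columns can be labelled by one abelian group of order $q$ so that these columns sum to zero. Cyclic Latin squares give additive arrays. Every linear array over a finite field is additive too, because its first $t+1$ columns satisfy a linear relation with no zero coefficient. This includes the arrays of Bush (1952), which exist for all prime powers $q\ge d$.

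For $\alpha>0$, let $k$ be the largest integer smaller than $\alpha$. Let $\mathcal C^\alpha$ consist of the functions $u$ on $[0,1]$ with $|u|,\dots,|u^{(k)}|\le1$ and $|u^{(k)}(x)-u^{(k)}(y)|\le|x-y|^{\alpha-k}$. Put
$$\mathcal M_\alpha=\big\{\min(u_1(x_1),\dots,u_{t+1}(x_{t+1})):u_1,\dots,u_{t+1}\in\mathcal C^\alpha\big\},$$
and write $D_q(\mathcal F)=\sup_{f\in\mathcal F}|\hat\mu(f)-\mu(f)|$.

**Theorem 1.4** *(Uniform rates)*

(i) *If $|f|\le1$ for all $f\in\mathcal F$ and $H_{\mathcal F}(\varepsilon)\le L\varepsilon^{-\beta}$ for all $\varepsilon>0$, where $\beta>0$, then every design satisfies $E^*D_q(\mathcal F)\le C'q^{-\min(t/2,\,1/\beta)}$ with $C'=C'(d,t,L,\beta)$.*

(ii) *For every sequence of designs and every $\beta>0$, there is a class as in (i) such that $D_q(\mathcal F)\ge\frac12(q\log q)^{-1/\beta}$ for every $q$ in the sequence and every outcome.*

(iii) *For a sequence of designs based on additive arrays, $\mathcal M_\alpha$ is Donsker if and only if $\alpha>t/2$. If $\alpha\le t/2$, then $ED_q(\mathcal M_\alpha)$ is of exact order $q^{-\alpha}$.*

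By (ii), no choice of arrays improves the exponent $2/t$. For $1/2<\alpha<t/2$, independent sampling has uniform error $O_P(q^{-t/2})$ on $\mathcal M_\alpha$, so an additive array of the same size is worse by a power of $n$. In the setting of Laipaporn and Neammanee, with the cyclic Latin square, the uniform central limit theorem already fails for minima of three Lipschitz functions.

The next result covers countable Vapnik–Chervonenkis classes with a square integrable envelope. Here $N(\varepsilon,\mathcal F,L^2(Q))$ is the covering number and $Q$ ranges over finitely supported probability measures.

**Theorem 1.5** *(Uniform entropy) Let $\mathcal F$ be countable, with envelope $F\in L^2$, $F\ge1$. Put*
$$J(x)=\int_0^x\sup_Q\big(1+\log N(\varepsilon\|F\|_{L^2(Q)},\mathcal F,L^2(Q))\big)^{t/2}d\varepsilon .$$
*If $J(1)<\infty$, then $\mathcal F$ is Donsker for every sequence of designs.*

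The entropy bounds for our counterexamples hold in the supremum norm, so the power $t/2$ cannot be lowered. We do not determine the exact borderline for uniform entropy.

He and Qian (2014) proposed applying their theorem to sample average approximation. We obtain the analogue of the limit law of Shapiro (1991) for the optimal value.

**Corollary 1.6** *Let $\mathcal F$ be compact in $L^2$ and Donsker for a sequence of designs. Let $\mathcal F_0$ be the set of minimizers of $\mu$ on $\mathcal F$. Then $\sqrt n(\inf_{\mathcal F}\hat\mu-\min_{\mathcal F}\mu)$ converges in law to $\inf_{\mathcal F_0}W$.*

We first compare $W_q$ with a Rademacher chaos, as Arcones and Giné (1993) did for degenerate $U$-processes. The comparison uses the transpositions of levels behind the exchangeable pair in [8] and [5]; a related randomization for double-indexed permutation statistics is given in [15]. This alone leads to an entropy integral with power $t/2$. To remove the integral, we use the moment bound of Latała (2006) to show that the worst case requires many design points in a small box. We then rule out such boxes by looking at a much coarser bracket.

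Section 2 contains these auxiliary results. Theorem 1.3 is proved in Section 3, and the other results in Section 4.

## 2 Auxiliary Results

Write $S(f)=\sum_if(X_i)$ and $f(\mathbf X)=(f(X_1),\dots,f(X_n))$. A *slab* in direction $j$ is a set $\{x:\lfloor qx_j\rfloor=l\}$. The design points in a slab are indexed by one slice.

An *$m$-box* is a set of rows
$$\{i:a_{ij}\in T_j\text{ for all }j\in v\},$$
where $v$ is a set of $t+1$ columns and $|T_j|\le m$. It has at most $m^t$ rows, since $t$ entries determine a row. For $c\in\mathbb R^n$, let $|c|$ be the Euclidean norm, and let $\langle c\rangle_m$ be the largest sum of the $|c_i|$ over an $m$-box.

Let $\xi_i$ and $\zeta_{j,l}$ be independent symmetric signs, independent of the design. Define
$$Z_0(c)=\sum_i\xi_ic_i,\qquad Z_v(c)=\sum_ic_i\prod_{j\in v}\zeta_{j,a_{ij}}\quad(|v|=t+1).$$
Let $\mathcal V$ consist of the symbol $0$ and all sets of $t+1$ columns.

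**Lemma 2.1** *For a countable class $\mathcal G$ with an integrable envelope and for $p\ge1$,*
$$\Big\|\sup_{f\in\mathcal G}|S(f)-n\mu(f)|\Big\|_p\le C\sum_{v\in\mathcal V}\Big\|\sup_{f\in\mathcal G}|Z_v(f(\mathbf X))|\Big\|_p .$$

**Proof.** In this proof, the norm of a process is the $L^p$ norm of the supremum of its absolute value over $\mathcal G$. Let $E_j$ integrate out $\pi_j$, and let $E_U$ integrate out all the $U_{ij}$. These operators are commuting contractions.

For a set $u$ of at most $t$ columns, the strength of $A$ gives $\prod_{j\notin u}E_j\,E_US(f)=n\mu(f)$. Expanding $\prod_j(E_j+(I-E_j))$, we therefore get
$$S-n\mu=(I-E_U)S+\sum_{|u|>t}\ \prod_{j\in u}(I-E_j)\prod_{j\notin u}E_j\,E_US .$$
It suffices to bound the norms of $(I-E_U)S$ and of $\prod_{j\in v}(I-E_j)S$ for $|v|=t+1$.

For $j\in v$, choose independently a uniform involution $\rho_j$ of $[q]$ with at most one fixed point. For any function $h$ on $[q]$, with average $\bar h$, and any level $a$,
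$$E_{\rho_j}\big[h(\pi_j(a))-h(\pi_j\rho_j(a))\big]=\gamma\,\big(h(\pi_j(a))-\bar h\big),$$
where $\gamma=q/(q-1)$ for even $q$ and $\gamma=1$ for odd $q$. For $w\subset v$, let $\mathbf X^w$ be the design in which $\pi_j$ is replaced by $\pi_j\rho_j$ for $j\in w$. Put $Y_i(f)=\sum_{w\subset v}(-1)^{|w|}f(X_i^w)$. Then
$$E_\rho\sum_iY_i=\gamma^{t+1}\prod_{j\in v}(I-E_j)S .$$
By Jensen's inequality, it is enough to bound the norm of $\sum_iY_i$ for fixed $\rho$.

Give each orbit of each $\rho_j$ an independent sign, and let $\zeta'_{j,l}$ be the sign of the orbit of $l$. Interchange the values of $\pi_j$ on every two-point orbit with negative sign. This preserves the law of the permutations and multiplies $Y_i$ by $\prod_{j\in v}\zeta'_{j,a_{ij}}$. (If some $a_{ij}$ is a fixed point, then $Y_i=0$.) Each $\mathbf X^w$ has the law of $\mathbf X$, so the norm of $\sum_iY_i$ is at most $2^{t+1}$ times that of
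$$\sum_if(X_i)\prod_{j\in v}\zeta'_{j,a_{ij}} .\tag{2.1}$$

For each $j\in v$, split $[q]$ into two sets, each meeting every orbit at most once. This splits (2.1) into $2^{t+1}$ sums. Each has the law of a conditional expectation of $Z_v(f(\mathbf X))$, namely the one obtained by integrating out the signs of the unused levels. This proves the required bound, with constant $4^{t+1}$.

In Owen's design the $X_i$ are independent given the permutations. The usual symmetrization bounds the norm of $(I-E_U)S$ by twice that of $Z_0$. In Tang's design,
$$I-E_U=(I-E_V)+\sum_{j=1}^dE_VE_{\tau_1}\cdots E_{\tau_{j-1}}(I-E_{\tau_j}),$$
and the first term is treated in the same way. For $(I-E_{\tau_j})S$, repeat the pairing argument with a single involution $\rho$ of the rows, chosen as above within each slice $R_{j,l}$, and replace $\tau_j$ by $\tau_j\rho$. All slices have $q^{t-1}\ge2$ rows, so $\gamma$ is the same for all of them. The resulting bound is four times the norm of $Z_0$. □

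We use two known inequalities. Bonami's inequality ([3], Section 3.2) states that a polynomial $Z$ of degree $k$ in independent signs satisfies $\|Z\|_p\le(p-1)^{k/2}\|Z\|_2$ for $p\ge2$.

For the second, let $b$ be an array indexed by $[q]^v$ and $\mathcal P$ a partition of $v$. Put
$$\|b\|_{\mathcal P}=\sup\Big\{\sum_{x\in[q]^v}b_x\prod_{I\in\mathcal P}y^I(x_I):\ y^I\in\mathbb R^{[q]^I},\ |y^I|\le1\Big\}.$$
Theorem 1 of Latała [6] gives, for $p\ge2$,
$$\Big\|\sum_xb_x\prod_{j\in v}\zeta_{j,x_j}\Big\|_p\le C\sum_{\mathcal P}p^{|\mathcal P|/2}\|b\|_{\mathcal P}.\tag{2.2}$$
It is stated there for standard normal variables. The version for signs follows by Jensen's inequality.

**Lemma 2.2** *Let $c\in\mathbb R^n$, $p\ge2$ and $v\in\mathcal V$.*

(i) *$\|Z_v(c)\|_p\le p^{t/2}|c|$. If $c$ is supported on one slice, then $\|Z_v(c)\|_p\le p^{(t-1)/2}|c|$.*

(ii) *For every $m\ge1$,*
$$\|Z_v(c)\|_p\le Cp^{t/2}\big(p^{-1/4}+\sqrt{p/m}\big)|c|+\langle c\rangle_m .$$

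**Proof.** Both parts hold for $v=0$, since $\|Z_0(c)\|_p\le\sqrt p\,|c|$ and $t\ge2$. Let $|v|=t+1$.

(i) Choose $t$ columns of $v$ and condition on the signs of the remaining column. Distinct rows now give distinct monomials of degree $t$, and Bonami's inequality applies. On a slice in direction $j$, any $t-1$ columns of $v\setminus\{j\}$ already distinguish the rows.

(ii) Consider the slices with directions in $v$. Call such a slice *large* if the Euclidean norm of $c$ on it exceeds $p^{-1/4}|c|$, and *small* if this norm is at most $m^{-1/2}|c|$.

There are at most $(t+1)\sqrt p$ large slices. Assign each row lying in a large slice to one such slice. By (i) and the Cauchy–Schwarz inequality, these rows contribute at most $Cp^{(t-1)/2}p^{1/4}|c|$. Remove them.

In each direction at most $m$ slices are not small. Hence the remaining rows that lie in no small slice are contained in an $m$-box, and contribute at most $\langle c\rangle_m$.

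Split the other rows into $t+1$ groups according to the first direction $j_0$ in which their slice is small. Let $b$ be the restriction of $c$ to one group, viewed as an array on $[q]^v$. We always have $\|b\|_{\mathcal P}\le|c|$.

If $\{j\}\in\mathcal P$, then $\|b\|_{\mathcal P}$ is at most the operator norm of $b$ as a matrix indexed by $[q]\times[q]^{v\setminus\{j\}}$. The rows of this matrix have disjoint supports, because $A$ has index one. Its operator norm is thus the largest norm of $b$ on a slice in direction $j$. This is at most $p^{-1/4}|c|$, and at most $m^{-1/2}|c|$ if $j=j_0$.

A partition of $v$ into $t$ blocks has a singleton, since $t+1<2t$. The partition into $t+1$ blocks contains $\{j_0\}$. So (2.2) gives
$$\|Z_v(b)\|_p\le C\big(p^{(t-1)/2}+p^{t/2-1/4}+p^{(t+1)/2}m^{-1/2}\big)|c|,$$
and (ii) follows. □

Lemmas 2.1 and 2.2(i), with $p=2$, imply
$$EW_q(f)^2\le C\|f\|_2^2 .\tag{2.3}$$

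**Lemma 2.3** *Let $0\le h\le1$, $\lambda=n\mu(h)$ and $p\in\{1,2,4,\dots\}$. There is $C_0=C_0(d,t)\ge1$ such that*

(i) *$ES(h)^p\le\lambda\big(C_0(\lambda+p^t)\big)^{p-1}$;*

(ii) *if $h$ vanishes outside one slab, then $ES(h)^p\le\lambda\big(C_0(\lambda+p^{t-1})\big)^{p-1}$.*

**Proof.** Let $k=t$ in (i) and $k=t-1$ in (ii). Lemmas 2.1 and 2.2(i), together with $h^2\le h$, give
$$\|S(h)-\lambda\|_{2p}\le Cp^{k/2}\|S(h)\|_p^{1/2}.$$
Hence, for some $C_1=C_1(d,t)$,
$$ES(h)^{2p}\le(2\lambda)^{2p}+(C_1p^k)^pES(h)^p .$$
The assertion is an equality for $p=1$. If it holds for $p$, then with $w=\lambda+(2p)^k$,
$$ES(h)^{2p}\le\lambda w^{2p-1}\big(4^p+C_1^pC_0^{p-1}\big)\le\lambda(C_0w)^{2p-1},$$
provided $C_0\ge\max(8,2C_1)$. □

In particular, if $p$ is a power of two and $\mathcal H$ contains at most $e^{4p}$ functions, each with $0\le h\le1$ and $n\mu(h)\le\lambda$, then
$$E\max_{h\in\mathcal H}S(h)\le\Big(\sum_{h\in\mathcal H}ES(h)^p\Big)^{1/p}\le C(\lambda+p^t).\tag{2.4}$$

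An array may have $m$-boxes with $m^t$ rows. The next lemma shows that a prescribed set of small measure captures few points of any such box. Its proof needs no union bound over boxes.

**Lemma 2.4** *Let $s$ be a power of two, $m\ge s$ and $N\ge1$. Let $\mathcal B$ be a family of at most $e^{4s}$ measurable sets with $n\mu(\mathbb I_B)\le N$. Then*
$$E\max_{B\in\mathcal B}\langle\mathbb I_B(\mathbf X)\rangle_m\le C\Big(N^{1/s}ms^{t-1}+\frac1q\Big(\frac N{s^{t-1}}\Big)^{t+1}\Big).$$

**Proof.** Call a slab $\Sigma$ *heavy* for $B$ if $n\mu(\mathbb I_{B\cap\Sigma})>s^{t-1}$, and *light* otherwise. Each direction has at most $N/s^{t-1}$ heavy slabs. For $|v|=t+1$, let $B_v$ be the set of points of the cube that lie in a heavy slab in every direction of $v$. Then
$$n\mu(\mathbb I_{B_v})\le q^t\Big(\frac N{qs^{t-1}}\Big)^{t+1}=\frac1q\Big(\frac N{s^{t-1}}\Big)^{t+1}.$$

Consider an $m$-box with directions $v$. Its design points outside $B_v$ are covered by at most $(t+1)m$ light slabs. Therefore
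$$\max_B\langle\mathbb I_B(\mathbf X)\rangle_m\le\sum_{|v|=t+1}\max_BS(\mathbb I_{B_v})+(t+1)mY,$$
where $Y$ is the maximum of $S(\mathbb I_{B\cap\Sigma})$ over all $B$ and all slabs light for $B$.

The first term is bounded by (2.4) with $p=s$, since $s^t\le ms^{t-1}$. For the second, Lemma 2.3(ii) gives
$$EY^s\le\sum_B\sum_{\Sigma\text{ light}}n\mu(\mathbb I_{B\cap\Sigma})\,(2C_0s^{t-1})^{s-1}\le e^{4s}dN(2C_0s^{t-1})^s .$$
Thus $EY\le CN^{1/s}s^{t-1}$. □

We can now bound one step of the chaining. Put $\kappa=20t(t+1)$.

**Lemma 2.5** *Let $r,K\in\{1,2,4,\dots\}$ satisfy $K^\kappa\le\min(r,q/r)$, and put $s=r/K^6$. Let $\mathcal G$ and $\mathcal H$ be families of at most $e^{4r}$ and $e^{4s}$ functions, respectively, such that*

(i) *$\|g\|_2\le r^{-t/2}$ and $|g|\le M:=K\sqrt n\,r^{-t}$ for all $g\in\mathcal G$,*

(ii) *$\|h\|_2\le s^{-t/2}$ for all $h\in\mathcal H$,*

(iii) *every $g\in\mathcal G$ satisfies $|g|\le h$ for some $h\in\mathcal H$.*

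*Then $E\max_{g\in\mathcal G}|W_q(g)|\le C/K$.*

**Proof.** Put $m=K^4r$, and note that $r^{-1/4}\le K^{-2}$ and $s\ge\sqrt r$. Apply Lemma 2.1 with $p=1$. Given the design, the expected maximum of $|Z_v|$ over $\mathcal G$ is at most $e^2$ times the largest of the $L^{2r}$ norms. Lemma 2.2(ii) therefore gives
$$\sqrt n\,E\max_g|W_q(g)|\le Cr^{t/2}K^{-2}E\max_gS(g^2)^{1/2}+CE\max_g\langle g(\mathbf X)\rangle_m .\tag{2.5}$$
Since $n\mu(g^2/M^2)\le r^t$, (2.4) yields $E\max_gS(g^2)\le CM^2r^t$. The first term of (2.5) is thus at most $C\sqrt n/K$.

For the second term, put $b=\sqrt n/(Km^t)$. If $|g|\le h$ and $B=\{h>b\}$, then
$$\langle g(\mathbf X)\rangle_m\le m^tb+M\langle\mathbb I_B(\mathbf X)\rangle_m .$$
By Chebyshev's inequality,
$$n\mu(\mathbb I_B)\le ns^{-t}b^{-2}=K^{14t+2}r^t=:N .$$
We have $N\le r^{t+1}\le s^{2t+2}$, so $N^{1/s}\le C$. Moreover,
$$ms^{t-1}=K^{10-6t}r^t\le\frac{r^t}{K^2},\qquad \frac1q\Big(\frac N{s^{t-1}}\Big)^{t+1}=K^{(20t-4)(t+1)}\,\frac rq\,r^t\le\frac{r^t}{K^2}.$$
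By Lemma 2.4, the second term of (2.5) is at most $C(m^tb+Mr^tK^{-2})=2C\sqrt n/K$. □

The last lemma serves the lower bounds. It is the familiar construction of sum-free sets; see [7] for empty boxes in group tables.

**Lemma 2.6** *If $A$ is additive, there are sets $T_1,\dots,T_{t+1}\subset[q]$, each of size at least $q/(2t)$, such that no row has $a_{ij}\in T_j$ for all $j\le t+1$.*

**Proof.** Let $\chi$ be a non-trivial homomorphism from the group to $\mathbb R/\mathbb Z$. Its values are equidistributed on the multiples of $1/k$ for some $k\ge2$. Take $T_j=\chi^{-1}([0,1/(2t)))$ for $j\le t$, and $T_{t+1}=\chi^{-1}((0,1/2])$. Their densities are at least $1/(2t)$ and $1/3$, respectively. A sum of representatives from these $t+1$ intervals lies in $(0,1)$, so the corresponding group elements cannot sum to zero. □

## 3 Proof of Theorem 1.3

**Proof.** We use chaining with adaptive truncation, following Ossiander [10]. For later use we let the chain start at a variable level. Put $k_1=\lfloor\log_2q\rfloor$, and let $j_0\ge0$ be an integer with $k_0:=2j_0<k_1$. Assume that
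$$H_{\mathcal F}(\eta2^{-kt/2})\le2^k\qquad(j_0\le k\le k_1).\tag{3.1}$$

At each such level $k$, fix a cover as in (3.1) and assign every $f$ to a bracket containing it. Write $[f_k,f_k+\Delta_k]$ for the intersection of the brackets assigned to $f$ at levels $j_0,\dots,k$. There are at most $\exp(2^{k+1})$ possible lists of these brackets. We have $\|\Delta_k\|_2\le\eta2^{-kt/2}$ and, for $k>j_0$,
$$\Delta_k\le\Delta_{k-1},\qquad0\le f_k-f_{k-1}\le\Delta_{k-1}.$$

For $1\le k\le k_1$, let $K_k$ be the largest power of two with $K_k^\kappa\le\min(2^k,q2^{-k})$. Comparison with two geometric series gives
$$\sum_{k=1}^{k_1}K_k^{-1}\le C .\tag{3.2}$$
Put $M_k=\eta K_k\sqrt n\,2^{-kt}$. For given $f$, let $\nu(x)$ be the first $k\in\{k_0,\dots,k_1-1\}$ with $\Delta_k(x)>M_{k+1}$, and let $\nu(x)=k_1$ if there is none. Define
$$g_k=(f_k-f_{k-1})\mathbb I(\nu\ge k)\quad(k>k_0),\qquad g_k'=\Delta_k\mathbb I(\nu=k)\quad(k\ge k_0).$$
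Then
$$0\le f-f_{k_0}-\sum_{k=k_0+1}^{k_1}g_k\le\sum_{k=k_0}^{k_1}g_k' .$$
If $0\le\varphi\le\psi$, then $|W_q(\varphi)|\le|W_q(\psi)|+\sqrt n\,\mu(\psi)$. Hence
$$|W_q(f-f_{k_0})|\le|W_q(g'_{k_0})|+\sum_{k=k_0+1}^{k_1}\big(|W_q(g_k)|+|W_q(g_k')|\big)+\sqrt n\sum_{k=k_0}^{k_1}\mu(g_k').\tag{3.3}$$

For $k<k_1$,
$$\sqrt n\,\mu(g_k')\le\frac{\sqrt n\,\|\Delta_k\|_2^2}{M_{k+1}}\le\frac{2^t\eta}{K_{k+1}},$$
while $\sqrt n\,\mu(g'_{k_1})\le\sqrt n\,\|\Delta_{k_1}\|_2\le2^{t/2}\eta$. By (3.2), the last term of (3.3) is at most $C\eta$.

Now fix $k>k_0$. Put $r=2^k$, $K=K_k$ and $s=r/K^6=2^j$. Since $s\ge\sqrt r$, we have $j_0<j\le k$.

The functions $g_k$ and $g_k'$ are determined by the brackets at levels up to $k$. As $f$ varies, they therefore form a family of at most $2e^{2r}\le e^{4r}$ functions. Both vanish unless $\nu\ge k$, and $\nu\ge k$ implies $\Delta_{k-1}\le M_k$. Thus
$$0\le g_k,\,g_k'\le\min(M_k,\Delta_{k-1})\le\Delta_{j-1}.$$
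There are at most $e^s$ functions $\Delta_{j-1}$, and
$$\|\Delta_{k-1}\|_2\le2^{t/2}\eta r^{-t/2},\qquad\|\Delta_{j-1}\|_2\le2^{t/2}\eta s^{-t/2}.$$
After division by $2^{t/2}\eta$, these families satisfy the hypotheses of Lemma 2.5. So
$$E\max_f\big(|W_q(g_k)|+|W_q(g_k')|\big)\le C\eta/K_k .$$
Combining this with (3.2) and (3.3), we obtain
$$E^*\sup_{f\in\mathcal F}|W_q(f-f_{k_0})|\le C\eta+E\max_f\big|W_q\big(\Delta_{k_0}\mathbb I(\Delta_{k_0}>M_{k_0+1})\big)\big| .\tag{3.4}$$

Under the hypotheses of Theorem 1.3, (3.1) holds with $j_0=0$. There are then at most two brackets at level $0$, with $\|\Delta_0\|_2\le\eta$ and $\|f_0\|_2\le2\eta$. By (2.3), both $E\max_f|W_q(f_0)|$ and the last term of (3.4) are at most $C\eta$. This proves the theorem. □

## 4 Proofs of the Remaining Results

Continuous functions are dense in $L^2$, so (2.3) extends Theorem 1.1 to every $f\in L^2$. By linearity and the Cramér–Wold device, the finite-dimensional distributions of $W_q$ converge to those of $W$. A class is therefore Donsker as soon as $W_q$ is asymptotically tight ([14], Theorem 1.5.4).

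Conversely, suppose that $\mathcal F$ is Donsker and $\delta_q\to0$. The standard deviation of $W(f)-W(g)$ is at most $\|f-g\|_2$. Hence, by [14], Example 1.5.10,
$$\sup\big\{|W_q(f)-W_q(g)|:f,g\in\mathcal F,\ \|f-g\|_2\le\delta_q\big\}\to0\tag{4.1}$$
in outer probability.

**Proof of Theorem 1.2.** Assume (ii), and let $H_{\mathcal F}\le H$. Given $\eta>0$, there is $j_0$ such that the inequality in (3.1) holds for all $k\ge j_0$. Choose the brackets independently of $q$.

There are finitely many functions $\Delta_{k_0}$, all in $L^2$, and $M_{k_0+1}\to\infty$. By (2.3), the last term of (3.4) tends to zero. The functions $f_{k_0}$ thus define a finite partition of $\mathcal F$ for which
$$\limsup_{q\to\infty}E^*\sup_{f,g\text{ in the same part}}|W_q(f)-W_q(g)|\le C\eta .$$
Since $\eta$ is arbitrary, $W_q$ is asymptotically tight ([14], Theorem 1.5.6). This proves (i).

Suppose now that (ii) fails. There are $c>0$ and $\varepsilon_k\downarrow0$ with $H(\varepsilon_k)\ge2(t+2)c\,\varepsilon_k^{-2/t}$. After passing to a subsequence, Bertrand's postulate provides strictly increasing primes $q_k\ge d$ with
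$$c\,\varepsilon_k^{-2/t}\le q_k\le2c\,\varepsilon_k^{-2/t}.$$
Let $\mathcal F$ consist of all the functions
$$\varepsilon_k\,\mathbb I\big(\lfloor q_kx_j\rfloor\in T_j'\text{ for all }j\le t+1\big),\qquad k\ge1,\quad T_j'\subset[q_k].$$
This class contains $0$.

One bracket covers $\mathcal F$ if $\varepsilon\ge\varepsilon_1$. If $\varepsilon_{k+1}\le\varepsilon<\varepsilon_k$, use the bracket $[0,\varepsilon_{k+1}]$ and one bracket for each function with index at most $k$. This gives
$$H_{\mathcal F}(\varepsilon)\le\log\Big(1+\sum_{i\le k}2^{(t+1)q_i}\Big)\le(t+2)q_k\le H(\varepsilon_k)\le H(\varepsilon).$$

For $q=q_k$, use an additive array and take $T_j'=\pi_j(T_j)$, with $T_j$ from Lemma 2.6. The resulting $f\in\mathcal F$ vanishes at every design point. So, for every outcome,
$$|W_q(f)|\ge q_k^{t/2}\varepsilon_k(2t)^{-t-1}\ge c^{t/2}(2t)^{-t-1},\qquad\|f\|_2\le\varepsilon_k .$$
Thus (4.1) fails, and so does (i). □

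**Proof of Theorem 1.4.** (i) Put $\eta=L'\max(1,q^{t/2-1/\beta})$ with $L'\ge1$. Note that $H_{\mathcal F}(\varepsilon)=0$ for $\varepsilon\ge2$. If $\beta\le2/t$, then $\varepsilon^{2/t}H_{\mathcal F}(\varepsilon)\le2^{2/t}L$ for all $\varepsilon$. If $\beta>2/t$ and $\varepsilon\ge\eta/\sqrt n=L'q^{-1/\beta}$, then
$$\varepsilon^{2/t}H_{\mathcal F}(\varepsilon)\le L(L')^{-\beta}\eta^{2/t}.$$
In either case Theorem 1.3 applies when $L'$ is large enough, and gives $E^*D_q(\mathcal F)\le C\eta/\sqrt n$.

(ii) For each $q$ in the sequence and each choice of $\pi=(\pi_1,\dots,\pi_d)$, let $B_{q,\pi}$ be the union of the $n$ cells of side $1/q$ occupied by the design. Put $\delta_q=(q\log q)^{-1/\beta}$, and let $\mathcal F$ consist of all the functions $\delta_q\mathbb I_{B_{q,\pi}}$. For the realized $\pi$, the error is $\delta_q(1-q^{t-d})\ge\delta_q/2$.

Given $\varepsilon$, let $Q$ be the largest $q$ with $\delta_q>\varepsilon$. If there is none, the bracket $[0,\varepsilon]$ covers $\mathcal F$. Otherwise,
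$$H_{\mathcal F}(\varepsilon)\le\log\Big(1+\sum_{2\le q\le Q}(q!)^d\Big)\le dQ\log Q\le d\varepsilon^{-\beta}.$$

(iii) The entropy of $\mathcal C^\alpha$ in the supremum norm is $O(\varepsilon^{-1/\alpha})$ ([14], Theorem 2.7.1). Taking a minimum is a contraction in this norm, so $H_{\mathcal M_\alpha}(\varepsilon)=O(\varepsilon^{-1/\alpha})$. Theorem 1.2 gives the Donsker property for $\alpha>t/2$, and (i) gives the upper bound for $\alpha\le t/2$.

For the lower bound, let $\varphi\in C^\infty(\mathbb R)$ be positive on $(0,1)$ and zero elsewhere. With $T_j$ from Lemma 2.6, put
$$u_j(x)=c_\alpha q^{-\alpha}\sum_{l\in\pi_j(T_j)}\varphi(qx-l).$$
These functions belong to $\mathcal C^\alpha$ for all $q$ if $c_\alpha>0$ is small. The function $f=\min_ju_j(x_j)$ vanishes at every design point, while
$$\mu(f)\ge c_\alpha q^{-\alpha}(2t)^{-t-1}\int_{[0,1]^{t+1}}\min_j\varphi(y_j)\,dy=:c'q^{-\alpha}.$$
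Hence $D_q(\mathcal M_\alpha)\ge c'q^{-\alpha}$ for every outcome. If $\alpha\le t/2$, then $|W_q(f)|\ge c'$ although $\|f\|_2=O(q^{-\alpha})$. Since $0\in\mathcal M_\alpha$, (4.1) fails. □

**Proof of Theorem 1.5.** Let $\|\cdot\|_n$ be the $L^2$ norm of the empirical measure of the design. By Lemma 2.2(i), given the design, the increments of $n^{-1/2}Z_v(f(\mathbf X))$ have $L^p$ norm at most $p^{t/2}\|f-g\|_n$. Dudley's entropy bound for such processes ([3], Section 5.1) and Lemma 2.1 give
$$E\sup_{g\in\mathcal G}|W_q(g)|\le CE\int_0^\theta\big(1+\log N(\varepsilon,\mathcal G,\|\cdot\|_n)\big)^{t/2}d\varepsilon,\qquad\theta=\sup_{g\in\mathcal G}\|g\|_n,\tag{4.2}$$
for every countable class $\mathcal G$ that contains $0$ and has an integrable envelope.

First take $\mathcal G=\{(f-g)^2\mathbb I(F\le M):f,g\in\mathcal F\}$. Here $\theta\le4M\|F\|_n$ and $N(8M\varepsilon,\mathcal G,\|\cdot\|_n)\le N(\varepsilon,\mathcal F,\|\cdot\|_n)^2$. Hence
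$$E\sup_{f,g\in\mathcal F}\big|\|f-g\|_n^2-\|f-g\|_2^2\big|\le\frac{CM\|F\|_2J(1)}{\sqrt n}+8\mu\big(F^2\mathbb I(F>M)\big).\tag{4.3}$$
Letting $q\to\infty$ and then $M\to\infty$ shows that the left side tends to zero. In particular, $\mathcal F$ is totally bounded in $L^2$, since it is totally bounded in each $\|\cdot\|_n$.

Next take $\mathcal G=\{f-g:f,g\in\mathcal F,\ \|f-g\|_2\le\delta\}$. Since $F\ge1$ and $\theta\le2\|F\|_n$, a change of variable and the Cauchy–Schwarz inequality bound the right side of (4.2) by
$$C\|F\|_2\big(EJ(\min(\theta,1))^2\big)^{1/2}.$$
By (4.3), $\theta^2\le\delta^2+o_P(1)$. For $\delta<1$, the upper limit of this bound is therefore at most $C\|F\|_2J(\delta)$, which tends to zero with $\delta$. Asymptotic tightness follows from [14], Theorem 1.5.7. □

**Proof of Corollary 1.6.** Put $\mu_*=\min_{\mathcal F}\mu$, $\delta=n^{-1/4}$ and $\mathcal F_\delta=\{f\in\mathcal F:\mu(f)\le\mu_*+\delta\}$. The event $D_q(\mathcal F)>\delta/2$ has outer probability tending to zero. Outside this event,
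$$\inf_{\mathcal F_\delta}W_q\le\sqrt n\Big(\inf_{\mathcal F}\hat\mu-\mu_*\Big)\le\inf_{\mathcal F_0}W_q .$$
By compactness, the largest $L^2$ distance from a member of $\mathcal F_\delta$ to $\mathcal F_0$ tends to zero. By (4.1), the difference of the two outer terms tends to zero in outer probability. The right-hand term converges in law to $\inf_{\mathcal F_0}W$ by the continuous mapping theorem. □
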